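# Logistic Normal Forms for Functional Lifted Bayesian Networks: What One Large World Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

The known limit theorems for functional lifted Bayesian networks (FLBN) describe fixed queries on a growing domain. We ask what remains of a network when the whole world is inspected. We answer this for networks whose aggregation functions take values in $(0,1)$ and have as many continuous derivatives as the arity of their relation. Every such network is asymptotically equal, in total variation, to exactly one relational logistic regression on a finite list of features that depends only on the ordered signature. For a relation of arity $k$ on a domain of size $n$, a feature is $n^{-j}$ times the frequency of a conjunction with $v$ aggregated variables, where $v+2j\le k$. Replacing $k$ by $k-1$ classifies the networks up to contiguity. The total variation distance between any two such networks converges, and they are contiguous unless the limit is 1. Finally, we determine which parameters can be estimated from a single world. One logistic regression recovers all of them without knowledge of the formulas or aggregation functions, and they include parameters that are absent from the quantifier-free limit.

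## 1. Introduction

Here are two hypotheses about a population with a random contact graph. The first is "People with more contacts are more likely to fall ill". The second is "People with more contacts are more likely to send a message to any given person". In both, a probability is a function $f$ of the proportion of the population that a person is in contact with.

Weitkämper (2024) introduced functional lifted Bayesian networks to model such dependencies, and studied their limits on large domains. In the limit, both hypotheses disappear. Every person's proportion of contacts approaches the density $\mu$ of the graph, and only the number $f(\mu)$ is retained. Nevertheless, the second hypothesis can be tested with vanishing error on a single large population, while the first cannot.

This suggests a question: *which FLBN can be told apart by one large world, and what can be learnt from that world?* One might expect the answer to be as varied as the formalism, which admits arbitrary first-order formulas and infinite-dimensional families of aggregation functions. We show that it is finite-dimensional and governed by arity. For a relation of arity $k$, there are four levels of information.

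| What is retained | Features that describe it |
|---|---|
| The limit of fixed queries | No aggregated variables |
| What can be estimated (Theorem 4) | At most $k-1$ aggregated variables, all linked to the arguments |
| What can be tested (Theorem 1(b)) | $v$ aggregated variables and a factor $n^{-j}$, with $v+2j\le k-1$ |
| The distribution, up to vanishing total variation (Theorem 1(a)) | The same, with $v+2j\le k$ |

The first row is the known quantifier-free limit. The other three are the subject of this paper.

### 1.1 Fixed Queries vs Whole Worlds

The role of arity can be seen in a rough count.

**Example 1.** Let each contact $E(x,y)$ be present independently with probability $\mu\in(0,1)$, and let $R(x_1,\dots,x_k)$ hold with probability $f(\|E(x_1,y)\|_y)$. The argument of $f$ deviates from $\mu$ by about $n^{-1/2}$. The term of degree $i$ in the Taylor series of $f$ at $\mu$ therefore moves each probability by about $n^{-i/2}$. A fixed query cannot detect this for any $i\ge1$. The world, however, contains about $n^k$ atoms of $R$, which together can detect a change of size $n^{-k/2}$. So the terms with $i<k$ should be visible, and the term with $i=k$ should be borderline.

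In a general network, frequencies fluctuate on several scales, their fluctuations can cancel, and each relation passes its fluctuations on to its descendants. The main work is to find coordinates in which this count remains valid.

### 1.2 Related Work

Convergence results for directed relational models go back to Jaeger (1998). Koponen (2020) eliminates non-critical threshold conditions from lifted Bayesian networks. There the original and the quantifier-free probability tables agree exactly with high probability, so the effect in Example 1 does not arise. Continuous aggregation is treated by Weitkämper (2021, 2024) and by Koponen and Weitkämper (2023, 2024), whose second paper uses asymptotic total variation equivalence to compare formalisms. Adam-Day et al. (2024) and Benedikt and Zhukovskii (2026) prove related concentration results on random graphs. These works identify the leading term of an aggregate, whereas our question depends on the subsequent terms.

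Jaeger and Schulte (2018) connect learning from subsamples with projectivity. Weitkämper (2024) accordingly proposes to fit the projective limit of an FLBN, and observes in a unary example that one world does not determine the regression weights. Theorem 4 shows how far that observation extends.

The closest precedents concern particular network models. Chatterjee and Diaconis (2013) showed that many exponential random graph models share a graph limit. Mukherjee (2013) showed that both parameters of the two-star model can nevertheless be estimated from one graph. Hayes and Levin (2024) study how averages over large neighbourhoods become collinear and obstruct the estimation of peer effects. We know of no earlier classification, up to total variation or contiguity, for a relational language with continuous aggregation.

Our proofs use the orthonormal basis of a Bayesian network described by Heidari and Khardon (2025). Decomposing graph statistics into orthogonal parts with limits polynomial in Gaussian variables is due, for independent variables, to Janson and Nowicki (1991). Lemmas 1 and 2 extend that method to the dependent atoms of an FLBN. Theorem 2 is in the spirit of Kakutani's (1948) dichotomy for product measures.

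## 2. Functional Lifted Bayesian Networks and Total Variation

**Notation.** Let $\sigma=\{R_1,\dots,R_r\}$ be a single-sorted signature with arities $k_R\ge1$. A *world* is a $\sigma$-structure on $[n]=\{1,\dots,n\}$. We allow equality in formulas, which only enlarges the class of networks. We assume that relations hold only of tuples of distinct elements, so that an *atom* always has distinct entries. This loses nothing, since any relation can be split according to the equalities among its arguments. The indicator of a ground atom $e$ is $X_e$. The *frequency* $\|\varphi(\vec a,\vec y)\|_{\vec y}$ is the proportion of tuples in $[n]^{|\vec y|}$, repetitions allowed, that satisfy $\varphi(\vec a,\vec y)$.

**Definition 1** (Weitkämper, 2024). An *FLBN* $\mathfrak G$ is a directed acyclic graph on $\sigma$ in which each $R$ carries first-order formulas $\chi_{R,1},\dots,\chi_{R,m}$ over its parents and a continuous function $f_R:[0,1]^m\to[0,1]$. Its distribution $\mathbb P_{\mathfrak G,n}$ is obtained by drawing the relations in topological order. Given the earlier relations, the atoms $e=R(\vec a)$ are independent, with probabilities
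$$p_e=f_R\big((\|\chi_{R,i}(\vec a,\vec y)\|_{\vec y})_{i\le m}\big).$$

**Definition 2.** An FLBN is *regular* if every $f_R$ takes values in $(0,1)$ and is $k_R$ times continuously differentiable. It is *smooth* if, in addition, every $f_R$ is infinitely differentiable.

Logistic, probit and complementary log-log regressions are smooth. By compactness, a regular network has a $\delta>0$ such that $\delta\le p_e\le1-\delta$ always holds.

**Definition 3.** Let $d_n(\mathfrak G,\mathfrak G')=\max_S|\mathbb P_{\mathfrak G,n}(S)-\mathbb P_{\mathfrak G',n}(S)|$, where $S$ ranges over sets of worlds. The two networks are

- *indistinguishable* if $d_n\to0$;
- *separated* if $d_n\to1$;
- *contiguous* if, for all sequences $(S_n)$, $\mathbb P_{\mathfrak G,n}(S_n)\to0$ if and only if $\mathbb P_{\mathfrak G',n}(S_n)\to0$.

Thus two networks are separated exactly when a test on one world can decide between them with vanishing error. Indistinguishable networks are contiguous, and contiguous networks are not separated.

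We call a network *ordered* if its edges $R_i\to R_j$ all have $i<j$. Any single network is ordered after renumbering. The *level* of an atom of $R_i$ is $i$. Write $p_R$ for $p_{R(1,\dots,k_R)}$.

Consider two ordered networks with probabilities in $[\delta,1-\delta]$. On this interval the Kullback–Leibler divergence of two Bernoulli distributions is comparable to the squared difference of their logits. The chain rule and exchangeability therefore give
$$\mathrm{KL}(\mathbb P_{\mathfrak G,n}\,\|\,\mathbb P_{\mathfrak G',n})\asymp\sum_{R}n^{k_R}\,\mathbb E_{\mathfrak G}\big(\operatorname{logit}p_R-\operatorname{logit}p'_R\big)^2, \tag{1}$$
where $\asymp$ means that each side is at most a constant times the other for large $n$.

## 3. Defining Logistic Networks

**Definition 4.** Let $A$ be a finite set of domain elements, called *roots*. An *$A$-pattern* $H$ is a finite, possibly empty, set of atoms whose entries are roots or variables. Patterns that differ by renaming variables are identified. We write $v(H)$ for the number of variables occurring in $H$, and $\operatorname{aut}(H)$ for the number of permutations of these variables that preserve $H$. The *level* of $H$ is the greatest level of its atoms, or 0 if there are none. Its frequency is
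$$h_H=\Big\|\bigwedge_{e\in H}e\Big\|_{\vec y},$$
where $\vec y$ lists its variables. The *degree* of a pair $(H,j)$, for an integer $j\ge0$, is $v(H)+2j$.

There are finitely many pairs of each degree. For $A=[k]$, we write $h_H(\vec a)$ for the frequency with each root $i$ replaced by $a_i$, and likewise for other quantities.

**Definition 5.** A *full logistic network* $\mathfrak L_\theta$ gives the relation $R=R_\ell$ of arity $k$ the probabilities
$$p_{R(\vec a)}=\operatorname{sigmoid}\Big(\sum_{H,j}\theta_{R,H,j}\,n^{-j}h_H(\vec a)\Big).$$
Here $H$ ranges over $[k]$-patterns of level less than $\ell$, the pair $(H,j)$ has degree at most $k$, and the weights are real numbers independent of $n$. The network is *reduced* if, for every $R$, the weights of degree $k_R$ vanish.

Logistic networks are smooth ordered FLBN, because $n^{-j}$ is the frequency of $z_1=x_1\wedge\dots\wedge z_j=x_1$. They are domain-size aware relational logistic regressions in the sense of Weitkämper (2021), with equality allowed. Those using only degree 0 are quantifier-free.

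**Example 2.** Let $\sigma$ consist of a binary $E$ followed by a unary $R$. In a full logistic network, $R(x)$ has an intercept and three features:
$$\|E(x,y)\|_y,\qquad\|E(y,x)\|_y,\qquad\|E(x,y)\wedge E(y,x)\|_y.$$
In a reduced network, it has only the intercept.

## 4. Asymptotic Analysis of Whole Worlds

Our main result is that logistic networks are normal forms.

**Theorem 1.** *Let $\mathfrak G$ be a regular ordered FLBN.*

*(a) There is exactly one full weight vector $\theta$ such that $\mathfrak G$ and $\mathfrak L_\theta$ are indistinguishable. If $\mathfrak G$ is smooth, then $d_n(\mathfrak G,\mathfrak L_\theta)=O(n^{-1/2})$.*

*(b) There is exactly one reduced weight vector $\theta$ such that $\mathfrak G$ and $\mathfrak L_\theta$ are contiguous.*

We call these vectors the *full form* and the *reduced form* of $\mathfrak G$. In the signature of Example 2, the theorem says that any regular dependency of $R$ on the graph can be replaced by a regression on three vertex degrees. This holds however many triangles, paths or quantifiers the original formulas mention.

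The second theorem does not require a common ordering.

**Theorem 2.** *For any two regular FLBN over $\sigma$, the distance $d_n$ converges. If the limit is less than 1, the networks are contiguous.*

Together, the two theorems classify pairs of networks.

**Corollary 3.** *For two regular ordered FLBN, the limit of $d_n$ is 0 if their full forms agree, and 1 if their reduced forms differ. In the remaining case, it lies strictly between 0 and 1.*

### 4.1 Proof of Theorems 1 and 2

We expand all quantities in averages of products of residuals. Lemma 1 shows that such expansions survive every operation used in an FLBN. Lemma 2 identifies the limit of a leading term, which gives Theorem 2. Lemma 3 converts expansions into frequencies of patterns, which gives Theorem 1. Lemma 4 reduces regular networks to smooth ones.

Until Lemma 4, let $\mathfrak G$ be smooth and ordered, and take expectations and $L^q$-norms under $\mathbb P_{\mathfrak G,n}$. We write $F=O_*(n^{-c})$ if the $L^q$-norm of $F$ is $O(n^{-c})$ for every finite $q$.

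Put $s_e=\sqrt{p_e(1-p_e)}$ and $\varepsilon_e=(X_e-p_e)/s_e$. These residuals are uniformly bounded and satisfy
$$X_e=p_e+s_e\varepsilon_e,\qquad\varepsilon_e^2=1+\frac{1-2p_e}{s_e}\,\varepsilon_e. \tag{2}$$
For a set $K$ of ground atoms, put $\varepsilon_K=\prod_{e\in K}\varepsilon_e$ and $X_K=\prod_{e\in K}X_e$.

**Fact 1** (Heidari & Khardon, 2025, Lemma 4). *The variables $\varepsilon_K$ are orthonormal.*

This follows by integrating out the levels from the top. It implies that a product in which no residual occurs more than twice has expectation 1 if all its residuals occur twice, and 0 otherwise.

An *extension axiom* states, for some $m$, that every $m$-tuple of distinct elements can be extended by a new element so that the new atoms take prescribed truth values.

**Fact 2** (Fagin, 1976; Kolaitis & Vardi, 1992). *For every first-order formula there are finitely many extension axioms that imply its equivalence to a quantifier-free formula with equality.*

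For an $A$-pattern $H$, define
$$Z_H=n^{-v(H)}\sum_\iota\varepsilon_{\iota H},\qquad\hat Z_H=n^{v(H)/2}Z_H,$$
where $\iota$ ranges over the injections of the variables into $[n]\setminus A$. We call $\iota H$ a *copy* of $H$. Every set of ground atoms is a copy of exactly one $A$-pattern $H$, and arises from $\operatorname{aut}(H)$ injections. Fact 1 gives
$$\mathbb E[Z_HZ_{H'}]=0\quad(H\ne H'),\qquad\mathbb E\hat Z_H^2\to\operatorname{aut}(H). \tag{3}$$

**Definition 6.** A sequence $F=(F_n)$ of functions of the world belongs to $\mathcal E_\ell(A)$ if, for every $N$, it differs by $O_*(n^{-N})$ from a finite linear combination of terms $n^{-j}Z_H$. The coefficients must be independent of $n$, and the $H$ must be $A$-patterns of level at most $\ell$.

By (3), a non-zero finite combination of least degree $d$ has $L^2$-norm $\asymp n^{-d/2}$. Hence the coefficient of $n^{-j}Z_H$ is determined by $F$ as soon as $2N>v(H)+2j$. Let $\operatorname{ord}F$, the *order* of $F$, be the least degree of a non-zero coefficient. Then
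$$\mathbb EF^2\asymp n^{-\operatorname{ord}F}. \tag{4}$$
If all coefficients vanish, the order is infinite and $\mathbb EF^2$ decays faster than every power of $n$.

Two operations preserve expansions. Let $b\notin A$, and indicate the root set by a superscript.

*Adding a root.* Separating the injections that hit $b$ gives
$$Z^A_H=Z_H^{A\cup\{b\}}+n^{-1}\sum_yZ^{A\cup\{b\}}_{H[y:=b]}. \tag{5}$$
Thus $\mathcal E_\ell(A)\subseteq\mathcal E_\ell(A\cup\{b\})$. The additional terms have degree $v(H)+1$.

*Averaging over a root.* For $F\in\mathcal E_\ell(A\cup\{b\})$, put $\operatorname{Av}_bF=n^{-1}\sum_{c\notin A}F^{b\leftrightarrow c}$, where $F^{b\leftrightarrow c}$ is $F$ evaluated after exchanging $b$ and $c$. By exchangeability, this preserves $O_*$-bounds. With a new variable $y$,
$$\operatorname{Av}_bZ_H^{A\cup\{b\}}=\begin{cases}Z^A_{H[b:=y]}&\text{if $b$ occurs in $H$,}\\[2pt]\big(1-\frac{|A|+v(H)}n\big)Z_H^A&\text{otherwise.}\end{cases} \tag{6}$$
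So $\operatorname{Av}_bF\in\mathcal E_\ell(A)$. In the first case, the degree rises by one.

Finally, take $A$-patterns $H_1,\dots,H_m$ with disjoint variables. A *pairing* is a partition of all their variables into pairs, each joining two different $H_i$, such that every atom occurs exactly twice once paired variables are identified.

**Lemma 1.** *The following hold for all $0\le\ell\le r$ and all $A$.*

*(a) $\mathcal E_\ell(A)$ is closed under products, and contains $X_e$ for every atom $e$ over $A$ of level at most $\ell$.*

*(b) For $A$-patterns $H_1,\dots,H_m$ of level at most $\ell$, the expectation $\mathbb E\prod_i\hat Z_{H_i}$ is bounded. If no variable-free atom lies in more than two of the $H_i$, it converges to the number of pairings.*

*(c) Every $F\in\mathcal E_\ell(A)$ equals $\bar F+O_*(n^{-1/2})$, where $\bar F$ is a fixed polynomial in the $X_e$ from (a).*

*(d) If a tuple $F$ of members of $\mathcal E_\ell(A)$ takes values in a compact box on which $g$ is infinitely differentiable, then $g(F)\in\mathcal E_\ell(A)$.*

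*(e) $\mathcal E_\ell(A)$ contains the frequency of every first-order formula over $R_1,\dots,R_\ell$ with parameters in $A$.*

**Proof.** We use induction on $\ell$, for all root sets at once. For $\ell=0$ there are no atoms, and the steps that invoke the induction hypothesis are vacuous.

(a) Let $e$ be an atom of level $\ell$ over a root set $B$. By (d) and (e) at level $\ell-1$, the variables $p_e$, $s_e$ and $s_e^{-1}$ lie in $\mathcal E_{\ell-1}(B)$. If $K$ consists of atoms of level $\ell$ over $B$, and $H$ is a $B$-pattern of lower level, then $Z_H\varepsilon_K=Z_{H\cup K}$. Therefore
$$J\varepsilon_K\in\mathcal E_\ell(B)\quad\text{for every }J\in\mathcal E_{\ell-1}(B).$$
By (2), $X_e$ is a sum of such terms. So is any product of residuals over $B$ of level at most $\ell$: use (2) to remove repeated factors of level $\ell$, and multiply the remaining factors within $\mathcal E_{\ell-1}(B)$.

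Now sort the pairs of injections in $Z_HZ_{H'}$ by how their images overlap. An overlap in $i$ elements contributes $n^{-i}$ times an iterated average of a product of residuals. Hence $Z_HZ_{H'}\in\mathcal E_\ell(A)$. Hölder's inequality controls the error terms in a general product.

(b) Put $v=\sum_iv(H_i)$. The expectation equals
$$n^{-v/2}\sum_{\iota_1,\dots,\iota_m}\mathbb E\prod_i\varepsilon_{\iota_iH_i}.$$
By exchangeability, a summand depends only on how the images overlap. Fix one type of overlap, in which $u$ elements are used once and $t$ elements are used more than once. It occurs $(1+o(1))n^{u+t}$ times, and $u+2t\le v$.

Let $B$ consist of $A$ and the $t$ repeated elements. An atom containing one of the other $u$ elements occurs only once in the product. These atoms form a copy $K$ of a $B$-pattern with $u$ variables. The remaining factors have a product $J\in\mathcal E_\ell(B)$, by (a). Expand $J$ up to an error $O_*(n^{-u})$. By Fact 1, $\mathbb E[Z_H^B\varepsilon_K]$ equals $\operatorname{aut}(H)n^{-u}$ if $K$ is a copy of $H$, and vanishes otherwise. Hence $\mathbb E[J\varepsilon_K]=O(n^{-u})$.

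This type of overlap therefore contributes $O(n^{t-v/2})$, which is bounded. The contribution vanishes in the limit unless $t=v/2$, that is, unless every element is used exactly twice. In that case, under the additional hypothesis, no atom occurs more than twice. By Fact 1, the contribution tends to 1 for a pairing and is 0 otherwise.

(c) Even moments in (b) give $Z_H=O_*(n^{-v(H)/2})$. Up to $O_*(n^{-1/2})$, the variable $F$ thus equals its part of degree 0, a polynomial in residuals over $A$. Write each residual as $(X_e-p_e)s_e^{-1}$ and apply the induction hypothesis to $p_e$ and $s_e^{-1}$.

(d) Every assignment to the atoms over $A$ has probability bounded away from 0. By (c), all values of $\bar F$ therefore lie in the box. Taylor's theorem gives
$$g(F)=\sum_{|\alpha|<2N}\frac{\partial^\alpha g(\bar F)}{\alpha!}(F-\bar F)^\alpha+O_*(n^{-N}).$$
Each $\partial^\alpha g(\bar F)$ is a fixed function of finitely many indicators $X_e$, and hence a polynomial in them. By (a), the sum lies in $\mathcal E_\ell(A)$. Since $N$ is arbitrary, so does $g(F)$.

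(e) Generate the world from independent uniform variables $V_e\in[0,1]$, making $e$ true when $V_e<p_e$. Then $V_e<\delta$ forces $e$ to be true, and $V_e>1-\delta$ forces it to be false. Different candidates for extending a given $m$-tuple involve disjoint sets of new atoms. An extension axiom therefore fails with probability at most $n^m(1-c)^{n-m}$, for some $c>0$.

By Fact 2, we may assume that the formula is quantifier-free. Sort the assignments to its variables by their equalities with each other and with the roots. Each class contributes a power of $1/n$ times an iterated average of a polynomial in the $X_e$. This lies in $\mathcal E_\ell(A)$ by (a) and (6). ∎

**Lemma 2.** *If $F\in\mathcal E_r(\emptyset)$ has finite order $d$, then $n^{d/2}F$ converges in distribution to a random variable that is almost surely non-zero.*

**Proof.** Split each $\emptyset$-pattern into connected components, where two atoms are adjacent if they share a variable. Suppose a pairing joins a variable $y$ of $H_i$ to a variable of $H_{i'}$. Every atom of $H_i$ containing $y$ must then have its second occurrence in $H_{i'}$, and conversely. So a pairing consists of a matching of components from different $H_i$, together with an isomorphism for each matched pair.

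For each non-empty connected pattern $C$, let $\xi_C$ be a centred Gaussian of variance $\operatorname{aut}(C)$, independently for different $C$. Let the polynomial $W_H(\xi)$ be the Wick product of the $\xi_C$ over the components of $H$, with multiplicity. The expectation of a product of Wick products is the sum, over matchings of factors from different products, of the products of the covariances (Janson, 1997, Theorem 3.12). Here that sum is the number of pairings. By Lemma 1(b), all joint moments of the $\hat Z_H$ converge to those of the $W_H(\xi)$.

In particular, the $\hat Z_C$ converge jointly in distribution to the $\xi_C$, and $\hat Z_H-W_H((\hat Z_C)_C)\to0$ in $L^2$. If $c_{H,j}$ are the coefficients of $F$, it follows that $n^{d/2}F$ converges in distribution to
$$\sum_{v(H)+2j=d}c_{H,j}W_H(\xi).$$
Each $H$ occurs at most once in this sum, so its second moment is $\sum c_{H,j}^2\operatorname{aut}(H)>0$. It is thus a non-zero polynomial in independent Gaussians, and vanishes with probability 0. ∎

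The $Z_H$ depend on the network. The next lemma replaces them by features that do not.

**Lemma 3.** *Let $F\in\mathcal E_\ell(A)$ and $d\ge0$. There are unique numbers $\theta_{H,j}$, indexed by the pairs of degree at most $d$ with $H$ an $A$-pattern of level at most $\ell$, such that*
$$\operatorname{ord}\Big(F-\sum_{H,j}\theta_{H,j}\,n^{-j}h_H\Big)>d.$$

**Proof.** By Lemma 1(e), $F_\theta=\sum\theta_{H,j}n^{-j}h_H$ has an expansion. The map from $\theta$ to the coefficients of $F_\theta$ of degree at most $d$ is a linear map between spaces of the same finite dimension. So it suffices to show that $\theta\ne0$ implies $\operatorname{ord}F_\theta\le d$. We do this by correlating $F_\theta$ with a suitable variable.

*Step 1: dual variables.* Put $\eta_e=\varepsilon_e/s_e$, let $\eta_K=\prod_{e\in K}\eta_e$, and define $D_H=n^{-v(H)}\sum_\iota\eta_{\iota H}$. We claim that if $H$ has level at most $i$, then
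$$D_H\in\mathcal E_i(A)\quad\text{and}\quad\operatorname{ord}D_H\ge v(H). \tag{7}$$
We use induction on $i$, for all root sets. The case $i=0$ is trivial.

Replace the $t$ variables occurring in atoms of level $i$ by new roots, obtaining a root set $B$. Then $H$ becomes $K\cup H'$, where $K$ consists of ground atoms of level $i$, and $H'$ is a $B$-pattern of lower level with $v(H)-t$ variables. The variable $J=D_{H'}\prod_{e\in K}s_e^{-1}$ lies in $\mathcal E_{i-1}(B)$. It has order at least $v(H)-t$, by the induction hypothesis, (4) and the boundedness of $s_e^{-1}$.

Now $D_H$ is the average of $J\varepsilon_K$ over the new roots. Multiplication by $\varepsilon_K$ turns each term $n^{-j}Z_{H''}$ of $J$ into $n^{-j}Z_{H''\cup K}$, in which all the new roots occur. By (6), averaging raises its degree by $t$. This proves (7).

*Step 2: triangularity.* Let the *profile* $\pi(H)$ list the numbers of atoms of $H$ of levels $\ell,\ell-1,\dots,1$. Order profiles lexicographically. For sets of ground atoms with $\pi(K')\le\pi(K)$,
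$$\mathbb E[X_{K'}\eta_K]=\begin{cases}1&\text{if }K'=K,\\0&\text{otherwise.}\end{cases} \tag{8}$$
Indeed, given the lower levels, $\eta_e$ has mean 0 and $X_e\eta_e$ has mean 1. Integrating out level $\ell$ gives 0 unless every atom of $K$ of that level lies in $K'$. In that case the inequality of profiles forces $K$ and $K'$ to agree on level $\ell$, and this level contributes the factor 1. Repeat the argument on the next level.

*Step 3: the lower bound.* Let $t_H=n^{-v(H)}\sum_\iota X_{\iota H}$. Sorting assignments by their equalities writes $h_H$ as $t_H$ plus terms $n^{-i}t_{H'}$ with $i\ge1$. Each $H'$ arises by identifying variables with each other or with roots, so $v(H')=v(H)-i$ and $\pi(H')\le\pi(H)$.

Among the pairs with non-zero weight, choose $(H_0,j_0)$ with the greatest profile and, subject to this, the least degree. Then
$$F_\theta=\sum_Hq_H(1/n)\,t_H$$
for polynomials $q_H$, and only profiles at most $\pi(H_0)$ occur.

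The coefficient of $n^{-j_0}$ in $q_{H_0}(1/n)$ is $\theta_{H_0,j_0}$. Indeed, any other contributing pair would have the same profile and, for some $i\ge1$, the degree $(v(H_0)+i)+2(j_0-i)$. This contradicts the choice of $(H_0,j_0)$. Hence $|q_{H_0}(1/n)|\ge cn^{-j_0}$ for some $c>0$ and all large $n$. By (8),
$$\big|\mathbb E[F_\theta D_{H_0}]\big|=|q_{H_0}(1/n)|\,\mathbb E[t_{H_0}D_{H_0}]\ge c'\,n^{-j_0-v(H_0)}.$$
By (7), $\mathbb ED_{H_0}^2=O(n^{-v(H_0)})$. The Cauchy–Schwarz inequality now gives $\mathbb EF_\theta^2\ge c''n^{-v(H_0)-2j_0}\ge c''n^{-d}$. By (4), $\operatorname{ord}F_\theta\le d$. ∎

**Lemma 4.** *Every regular FLBN is indistinguishable from a smooth FLBN on the same graph.*

**Proof.** We keep the formulas and replace the functions in topological order. Suppose that the relations before $R$ have been treated, and let $F$ be the tuple of frequencies entering $p_R$. Under the new network, $F=\bar F+O_*(n^{-1/2})$ by Lemma 1, and $\bar F$ takes finitely many values. Choose a polynomial $g$ with the same Taylor polynomial of degree $k_R$ as $\operatorname{logit}f_R$ at each of these values. Replace $f_R$ by $\operatorname{sigmoid}\circ g$. Then
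$$|g(F)-\operatorname{logit}f_R(F)|\le\rho(|F-\bar F|)\,|F-\bar F|^{k_R},$$
where $\rho$ is bounded and tends to 0 at 0. By Cauchy–Schwarz, the right side has second moment $o(n^{-k_R})$. Apply (1), with the new network in the first place, and Pinsker's inequality. ∎

**Proof of Theorem 2.** By Lemma 4, we may assume that $\mathfrak G$ and $\mathfrak G'$ are smooth. Number the relations so that $\mathfrak G$ is ordered, and work under $\mathfrak G$. The log-likelihood ratio is
$$\Lambda=\sum_e\Big(X_e\log\frac{p_e}{p'_e}+(1-X_e)\log\frac{1-p_e}{1-p'_e}\Big).$$
Whatever the graph of $\mathfrak G'$, each $p'_e$ is a smooth function of frequencies. Let $k$ be the greatest arity. Lemma 1 and averaging give $n^{-k}\Lambda\in\mathcal E_r(\emptyset)$. Let $d$ be its order. We use the identities
$$d_n=\mathbb E\max(0,1-e^{-\Lambda}),\qquad\mathbb Ee^{-\Lambda}=1.$$

If $d>2k$, then $\Lambda\to0$ in $L^2$, so $d_n\to0$.

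If $d<2k$, then Lemma 2 shows that $|\Lambda|\to\infty$ in probability. Since $\mathbb P(\Lambda<-t)\le e^{-t}$, in fact $\Lambda\to+\infty$ in probability, and $d_n\to1$.

If $d=2k$, then $\Lambda$ is bounded in $L^2$ and converges in distribution to an almost surely non-zero $W$. Fatou's lemma gives $\mathbb Ee^{-W}\le1$, so $W$ is positive with positive probability. Hence
$$d_n\to\mathbb E\max(0,1-e^{-W})\in(0,1).$$
Moreover, $\mathbb P_{\mathfrak G,n}(S)\le\mathbb P_{\mathfrak G,n}(\Lambda>t)+e^t\,\mathbb P_{\mathfrak G',n}(S)$ for all $S$ and $t$, which gives one direction of contiguity. Since $d_n$ is symmetric, the reversed pair also falls under this third case. This gives the other direction. ∎

Since the divergence equals $\mathbb E\Lambda$, the three cases also show the following.

$(\ast)$ *For smooth networks, the divergence tends to 0 if they are indistinguishable, and is bounded if they are not separated.*

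**Proof of Theorem 1.** By Lemma 4, we may assume that $\mathfrak G$ is smooth. For $R=R_\ell$, Lemma 1 gives $\operatorname{logit}p_R\in\mathcal E_{\ell-1}([k_R])$.

Apply Lemma 3 to each of these variables with $d=k_R$. By (4) and (1), the divergence from $\mathfrak G$ to the resulting full network is $O(1/n)$. Pinsker's inequality gives $d_n=O(n^{-1/2})$.

With $d=k_R-1$, we obtain a reduced network with bounded divergence. The Bretagnolle–Huber inequality $1-d_n\ge\frac12e^{-\mathrm{KL}}$ and Theorem 2 show that it is contiguous to $\mathfrak G$.

For uniqueness, let $\theta$ and $\theta'$ differ at $R$, and apply the uniqueness in Lemma 3 under $\mathfrak L_\theta$. If both vectors are full, the difference of the logits at $R$ has order at most $k_R$. By (1), the divergence stays away from 0, so by $(\ast)$ the two networks are not indistinguishable. If both are reduced, the order is at most $k_R-1$. The divergence is then unbounded, so the networks are separated. Since indistinguishability and contiguity are equivalence relations, both forms are unique. ∎

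**Remark 1.** The spaces $\mathcal E_\ell(A)$ are closed under both smooth functions and averages. The proofs therefore also apply when $p_e$ is built from frequencies over lower levels by nesting smooth functions and averages over the domain to any fixed depth, provided that its values stay in some $[\delta,1-\delta]$. Such nesting adds no expressive power up to indistinguishability.

### 4.2 Examples

We compute three normal forms, and then show that the number of derivatives in Definition 2 cannot be lowered.

**Example 3.** Take Example 1 with a regular $f$. The $i$-th power of $\|E(x_1,y)\|_y$ is the frequency of the pattern $\{E(x_1,y_1),\dots,E(x_1,y_i)\}$. The full form at $R$ is therefore the Taylor polynomial of $\operatorname{logit}f$ at $\mu$ of degree $k$, and the reduced form is that of degree $k-1$. Two choices of $f$ are separated exactly when they differ at $\mu$ in a derivative of order less than $k$. The two hypotheses of the introduction are the cases $k=1$ and $k=2$.

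**Example 4.** Let $Q$ be a unary root relation of probability $\mu$, and let the $k$-ary relation $R$ have probability $f(\|Q(y)\|_y)$. The normal forms are the same Taylor polynomials, now in the patterns $\{Q(y_1),\dots,Q(y_i)\}$. So the same pairs of functions are separated as in Example 3. We will see that the two examples differ in what can be estimated.

**Example 5.** The powers of $1/n$ are needed even for networks without equality. Let $E$ be as in Example 1, and give a binary $R$ the logit $\|E(y,z)\wedge E(y,z')\|_{y,z,z'}$. With $u_b=\|E(b,z)\|_z$, this equals
$$\frac1n\sum_bu_b^2=2\mu\|E(y,z)\|_{y,z}-\mu^2+\frac1n\sum_b(u_b-\mu)^2.$$
The last summands are independent, with mean $\mu(1-\mu)/n+O(n^{-2})$ and variance $O(n^{-2})$. The full form at $R$ is therefore
$$2\mu\|E(y,z)\|_{y,z}-\mu^2+\mu(1-\mu)\,n^{-1}.$$
By uniqueness, its last term cannot be dropped.

**Example 6.** In Example 4, take $f=\operatorname{sigmoid}\circ g$, where $g(\mu)=0$ and otherwise
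$$g(t)=(t-\mu)^k\sin\log\log\frac2{|t-\mu|}.$$
This function has $k-1$ continuous derivatives. Put $t=\|Q(y)\|_y$. By the central limit theorem, $\log\log(2/|t-\mu|)-\log\log\sqrt n\to0$ in probability.

Consider a sequence of domain sizes along which $\sin\log\log\sqrt n\to c$. By (1), the distance to the network with logit $c(t-\mu)^k$ tends to 0 along this sequence. Both $c=0$ and $c=1$ occur, and the corresponding networks have different full forms. So the distance to the network with constant logit 0 does not converge. Theorems 1(a) and 2 therefore fail with only $k-1$ derivatives.

### 4.3 Learning from a Single World

By Theorem 1(b), any quantity that can be estimated consistently is a function of the reduced form. The converse fails, because deciding between two given networks is easier than estimating within a continuum of networks. In Example 4, all atoms of $R$ share one value of $\|Q(y)\|_y$, so a world samples $f$ at a single point. In Example 3, the argument of $f$ varies from one individual to the next.

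**Definition 7.** A pattern is *anchored* if each of its atoms is joined to an atom containing a root by a chain of its atoms, in which consecutive members share a variable. A reduced weight vector is *anchored* if it is supported on pairs $(L,0)$ with $L$ anchored.

Every pattern splits uniquely as $L\sqcup U$, where $L$ is anchored, $U$ contains no root, and the two share no variable. Then $h_{L\sqcup U}=h_Lh_U$. Under $\mathfrak L_\theta$, Lemma 1(c) gives $h_U=\bar h_U+O_*(n^{-1/2})$ for a constant $\bar h_U$. We define the *anchored part* $w(\theta)$ of a reduced vector $\theta$ by substituting these constants and discarding the powers of $1/n$:
$$w(\theta)_{R,L,0}=\sum_U\theta_{R,L\sqcup U,0}\,\bar h_U.$$

Call a real function $\psi$ of reduced vectors *estimable* if there are functions $T_n$ of the world such that, under every regular ordered FLBN, $T_n$ converges in probability to the value of $\psi$ at its reduced form.

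**Theorem 4.**

*(a) Let $\hat w_n$ maximise the likelihood of the observed world among all anchored logistic networks. Under any regular ordered FLBN with reduced form $\theta$, this maximiser exists and is unique with probability tending to 1, and $\sqrt n\,|\hat w_n-w(\theta)|$ is bounded in probability.*

*(b) A continuous function $\psi$ is estimable if and only if $\psi(\theta)=\psi(w(\theta))$ for all reduced $\theta$.*

**Proof.** (a) The assertion is preserved by contiguity, so we may assume that the network is $\mathfrak L_\theta$. The likelihood factorises over the relations. Fix $R$ of arity $k$, and let $h(\vec a)$ be the vector of its anchored features $h_L(\vec a)$, where $v(L)\le k-1$. Then $\operatorname{logit}p_{R(\vec a)}=\tilde w\cdot h(\vec a)$, where
$$\tilde w_L=\sum_{U,j}\theta_{R,L\sqcup U,j}\,n^{-j}h_U=w(\theta)_{R,L,0}+O_*(n^{-1/2}). \tag{9}$$
The vector $\tilde w$ is bounded, is determined by the lower levels, and does not depend on $\vec a$.

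For a function $F$ on $k$-tuples of distinct elements, put $|F|_n^2=\sum_{\vec a}F(\vec a)^2$. We claim that there is a $c_1>0$ such that, with probability tending to 1,
$$|z\cdot h|_n\ge c_1\sqrt n\,|z|\quad\text{for all vectors }z. \tag{10}$$

For anchored $L$ and $L'$, consider $S_{LL'}=n^{-k}\sum_{\vec a}\hat Z_L(\vec a)\hat Z_{L'}(\vec a)$. By Lemma 1(b), its mean tends to the number of pairings of $L,L'$. This is $\operatorname{aut}(L)$ if $L=L'$, and 0 otherwise.

In the second moment of $S_{LL'}$, overlapping tuples $\vec a,\vec b$ contribute $O(1/n)$ by Hölder's inequality. For disjoint tuples, pass to the joint root set. By (5), this changes each factor by $O_*(n^{-1/2})$, and Lemma 1(b) then applies to the four patterns. No pairing can join a variable of a pattern at $\vec a$ to one at $\vec b$. Otherwise, following a chain from Definition 7 would place a root from $\vec a$ in a pattern at $\vec b$. So the number of pairings is the square of the previous number, and the variance of $S_{LL'}$ tends to 0.

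The matrix $(S_{LL'})$ thus converges in probability to a diagonal matrix with entries at least 1. Write $Z=(Z_L)_L$. Since $v(L)\le k-1$, with probability tending to 1 we have $|u\cdot Z|_n^2\ge\frac12n|u|^2$ for all $u$.

By Lemma 3 with $d=k-1$, we can write $Z(\vec a)=Mh(\vec a)+\Delta(\vec a)$. Here $M$ is a square matrix whose entries are combinations of the $n^{-j}h_U$, so it is bounded and independent of $\vec a$. The entries of $\Delta$ have order at least $k$, so $\mathbb E|\Delta_L|_n^2=O(1)$. Hence, with probability tending to 1,
$$|(M^{\mathsf T}u)\cdot h|_n\ge\tfrac12\sqrt n\,|u|\quad\text{for all }u.$$
This forces $M$ to be invertible. Since $M$ is bounded, (10) follows.

Let $\mathcal L$ be the log-likelihood of $R$, as a function of the anchored weights. Let $\zeta$ be the length of the orthogonal projection of $(X_{R(\vec a)}-p_{R(\vec a)})_{\vec a}$ onto the span of the functions $h_L$. Given the lower levels, this span is fixed and of bounded dimension, and the coordinates are independent, centred and bounded. Thus $\mathbb E\zeta^2=O(1)$.

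For $|z|\le1$, the logits $(\tilde w+z)\cdot h(\vec a)$ are uniformly bounded. Taylor's theorem therefore gives a $c_2>0$ with
$$\mathcal L(\tilde w+z)-\mathcal L(\tilde w)\le\zeta\,|z\cdot h|_n-c_2|z\cdot h|_n^2.$$
Fix $t>0$ and let $n\ge t^2$. If (10) holds and $\zeta<c_1c_2t$, the right side is negative on the sphere $|z|=tn^{-1/2}$. By (10), $\mathcal L$ is also strictly concave. It then has a unique maximiser, within $tn^{-1/2}$ of $\tilde w$. Since $t$ is arbitrary, this and (9) prove (a).

(b) If $\psi=\psi\circ w$, then $\psi(\hat w_n)$ is consistent by (a). Conversely, suppose that $T_n$ estimates $\psi$.

Write $\theta=(a,g)$, where $a$ consists of the anchored coordinates, and fix $g$. Write $\mathbb P_{a,g}$ for the distribution on worlds of size $n$. By (9), each world $\mathfrak X$ determines a vector $\tau(\mathfrak X)$, independent of $a$ and bounded uniformly in $\mathfrak X$ and $n$, such that
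$$\mathbb P_{a,g}(\mathfrak X)=\mathbb P_{a+\tau(\mathfrak X),0}(\mathfrak X).$$
Moreover, $(a+\tau,0)\to w(a,g)$ in probability under $\mathbb P_{a,g}$.

Let $C$ be a bounded box, and let $C'$ be a bounded box containing every $C+\tau(\mathfrak X)$. Let $\gamma>0$. Write the probability below as a sum over worlds, and substitute $b=a+\tau(\mathfrak X)$ in each summand. This gives
$$\int_C\mathbb P_{a,g}\big(|T_n-\psi(a+\tau,0)|>\gamma\big)\,da\le\int_{C'}\mathbb P_{b,0}\big(|T_n-\psi(b,0)|>\gamma\big)\,db.$$
The right side tends to 0 by dominated convergence. The integrand on the left tends to 1 wherever $|\psi(a,g)-\psi(w(a,g))|>\gamma$. Hence $\psi(a,g)=\psi(w(a,g))$ for almost all $a$.

To obtain equality for all $a$, it suffices that $w$ is continuous. We show by induction on the level that the limiting probability of every finite substructure is positive and continuous in $\theta$. By Lemma 1(c), it is the limiting probability of its restriction to the lower levels, multiplied by factors $\bar p_e$ or $1-\bar p_e$. Here $\bar p_e=\operatorname{sigmoid}(\sum_H\theta_{R,H,0}\bar h_H)$. By exchangeability, $\bar h_H$ is the limiting probability of a fixed copy of $H$, conditional on the lower-level atoms over the roots. It is therefore continuous by the induction hypothesis. In particular, every $\bar h_U$ is continuous in $\theta$, and so is $w$. ∎

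The estimator in (a) needs only the signature and its ordering. It consists of one concave maximisation per relation and involves no search over formulas.

In Example 3, the reduced form is already anchored. One world therefore determines $\mu$ and $f(\mu),f'(\mu),\dots,f^{(k-1)}(\mu)$ at rate $n^{-1/2}$. For binary $R$ and $f(t)=\operatorname{sigmoid}(\alpha+\beta t)$, both weights are recovered, although the quantifier-free limit retains only $\mu$ and $\alpha+\beta\mu$.

In Example 4, the anchored part retains only $\mu$ and $f(\mu)$. For binary $R$, any two different slopes $\beta$ are separated, and yet the slope is not estimable.

## 5. Further Work

We have assumed that every relation is observed. Indistinguishability passes to reducts, so the existence part of Theorem 1(a) holds with hidden relations as well. Uniqueness need not hold, and our proof of Theorem 2 does not apply, because the log-likelihood of a reduct is no longer a sum over atoms. We do not know whether the distance between reducts always converges.

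We have also excluded aggregation functions that reach 0 or 1. For these the residuals need not be bounded, and the extension axioms can fail. Finally, in a signature with several sorts of different growth rates, one would expect the degree to weight each variable by the growth of its sort. We have not proved such a version.

## 6. Conclusion

Up to vanishing total variation, the regular FLBN on an ordered signature form a finite-dimensional family of logistic regressions. A relation of arity $k$ retains the features of degree at most $k$. Those of degree less than $k$ determine which networks can be separated, and their anchored part determines what can be estimated. For unary signatures, one world allows us to estimate nothing beyond the quantifier-free limit. From arity two onwards, it also reveals how a relation responds to differences between individuals that vanish in that limit.

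## References

Adam-Day, S., Benedikt, M., Ceylan, İ. İ., & Finkelshtein, B. (2024). Almost surely asymptotically constant graph neural networks. In *Advances in Neural Information Processing Systems 37*.

Benedikt, M., & Zhukovskii, M. (2026). A logical approach to concentration. arXiv:2602.17752.

Chatterjee, S., & Diaconis, P. (2013). Estimating and understanding exponential random graph models. *Annals of Statistics*, 41.

Fagin, R. (1976). Probabilities on finite models. *Journal of Symbolic Logic*, 41.

Hayes, A., & Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

Heidari, M., & Khardon, R. (2025). Learning DNF through generalized Fourier representations. arXiv:2506.01075.

Jaeger, M. (1998). Convergence results for relational Bayesian networks. In *Proceedings of LICS 1998*.

Jaeger, M., & Schulte, O. (2018). Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564.

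Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Janson, S., & Nowicki, K. (1991). The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probability Theory and Related Fields*, 90.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49.

Kolaitis, P. G., & Vardi, M. Y. (1992). Infinitary logics and 0-1 laws. *Information and Computation*, 98.

Koponen, V. (2020). Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. *Theoretical Computer Science*, 848.

Koponen, V., & Weitkämper, F. (2023). Asymptotic elimination of partially continuous aggregation functions in directed graphical models. *Information and Computation*, 293.

Koponen, V., & Weitkämper, F. (2024). On the relative asymptotic expressivity of inference frameworks. *Logical Methods in Computer Science*, 20.

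Mukherjee, S. (2013). Consistent estimation in the two star exponential random graph model. arXiv:1310.4526.

Weitkämper, F. (2021). Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140.

Weitkämper, F. (2024). Probabilities of the third type: Statistical relational learning and reasoning with relative frequencies. *Journal of Artificial Intelligence Research*, 80, 1407–1436. arXiv:2202.10367.
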